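\documentclass[10pt]{article}
\usepackage[left=2.25cm,right=2.25cm,top=2.5cm,bottom=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wt}{\operatorname{wt}}

\title{On the exponential storage of general surfaces in pairwise attractor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of positions in a cognitive map grows quickly with the size and the dimension of the environment. Barra, Centonze, Marra Solazzo and Tantari proposed to meet this demand with $p$-body interactions, which give $N$ neurons room for order $N^{p-1}$ positions. We prove that, if the neural code may be chosen, the optimal number is $e^{\Theta(N)}$, that pairwise interactions attain it, and that the environment may have a very general shape.
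\newline
Consider any family of $2^n$ surfaces, mazes or other lattice complexes in $[0,2^n]^d$ whose faces can be recognized with $O(n)$ bits of memory. We construct one symmetric Hopfield network, with $N=O(n)$ graded neurons and $O(n)$ synapses, in which a dilated copy of each environment is a continuous attractor. These attractors are exactly flat and are surrounded by energy barriers of order $N$. The ordinary rate dynamics corrects a constant fraction of adversarial errors. When it receives the periodic signal of a single grid module, the network tracks the absolute position of a moving animal for all time under persistent adversarial noise. The main step is a reversible counter of exponential period that runs inside a good expander code and is never decoded.
\end{abstract}

\section{Introduction}
Hippocampal place cells \cite{OKeefe} and entorhinal grid cells \cite{Hafting} are usually modelled by continuous attractor networks. The ground states of such a network form a copy of the environment. Errors that push the activity off this copy are corrected, while motion along it costs nothing. In the Battaglia--Treves model \cite{BT}, $N$ neurons with pairwise Hebbian couplings hold a number of random charts linear in $N$, and the interference between charts roughens each of them \cite{MR}. Optimal couplings improve the resolution, but the number of charts remains linear \cite{BM}.

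Barra, Centonze, Marra Solazzo and Tantari \cite{BCMT} look at capacity from the side of the environment. A surface of linear size $L$ has about $L^2$ bins, and a network that navigates on it must hold them all. They assign a random chart to each bin and couple each place cell to pairs of grid cells. A replica-symmetric calculation then gives room for order $N^3$ bins, or $N^{p-1}$ with interactions of order $p$. They argue that the order has to grow with the dimension, and their stated aim is recognition and navigation on general surfaces in three dimensions. This leaves a basic question: \emph{how large, and how complicated, can an environment be if it is to be a robust continuous attractor of $N$ neurons, and what order of interaction does this require?}

Structured codes are known to exceed the capacity of random ones. Modular grid codes have exponential range and error-correcting distance \cite{SF}, but the decoder in \cite{SF} has a number of cells proportional to the range. Coupled modules \cite{MB}, grid scaffolds \cite{Chandra} and periodic embeddings \cite{Cotteret} improve stability in various ways. For isolated memories, Hopfield networks with $e^{c\sqrt N}$ robust states were given in \cite{FST,HT}. The closest result to ours is that of Chaudhuri and Fiete \cite{CF}, who used expander codes \cite{SS} to obtain $e^{cN}$ fixed points, each correcting a constant fraction of errors. Their fixed points are separated by barriers, so the activity cannot travel from one to the next. Robust Gray codes \cite{LP} do arrange exponentially many well separated words along a path, but an external algorithm decodes them. Symmetric networks can also simulate long computations \cite{SO}, though without tolerance to a constant fraction of errors.

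We show that exponential size, exact flatness and extensive barriers are compatible, with pairwise couplings, in every dimension and for every environment that can be described in linear space. The exponential order is optimal for any order of interaction. There is no conflict with \cite{BT,BM,BCMT}, where the charts are random. The conclusion is that the polynomial limits found there come from the randomness of the charts.

The difficulty is the following. To have an extensive barrier, the position must be held in an error-correcting code at every moment, including the moments at which it is being updated. To update it, the network must read its digits. But no code of positive rate allows every digit to be read robustly with a bounded number of queries \cite{KT}. We use a code that is a copy of the group algebra of an expanding $3$-group. Its digits can be extracted by long sequences of symmetries, additions and tests for zero, and every intermediate result is again a codeword.

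Several ingredients are borrowed. The expander construction is that of Golowich \cite{Gol} and of Cohen, Roth and Ta-Shma \cite{CRT}. The basis of the group algebra is of Jennings type \cite{Jen}. Computing on encoded data, and doing so with code automorphisms, are ideas from fault tolerance \cite{Spi,GR}. Reversibility is obtained by the methods of Bennett \cite{Ben} and of Lange, McKenzie and Tapp \cite{LMT}. The Hamiltonian combines linear-programming decoding and its penalized form \cite{Fel,LD} with the description of permitted sets by mutual inhibition \cite{HSS,CDI}.

\section{The model: from environments to attractor dynamics}
This section gives the definitions and the three theorems. The proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $\ell^1$ norm.

\subsection{Storage and spatial recognition}
A \emph{face} is a set $y+\prod_{i=1}^d[0,\sigma_i]$ with $y\in\Z^d$ and $\sigma\in\{0,1\}^d$.

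\begin{definition}[Atlas]
An atlas assigns to every $n$ and every label $0\le\nu<2^n$ a nonempty union of faces $\Omega_\nu\subset[0,2^n]^d$, called an environment. We require that a single Turing machine, given $n$, $\nu$ and a face, decide with $O(n)$ tape cells whether the face is contained in $\Omega_\nu$.
\end{definition}

Examples are the full cube, the voxel boundaries of regions defined by polynomials of bounded degree with coefficients read from $\nu$, and mazes whose walls are given by a hash of $\nu$ and the coordinates. Surfaces of exponentially large genus are allowed. Throughout, $c,C,\delta$ and all quantities called \emph{bounded} depend on $d$ and on the Turing machine, but not on $n$ or $\nu$.

\begin{definition}[Sparse pairwise network]
The state is a vector of firing rates $s\in[0,1]^N$, and the Hamiltonian is
\[
H(s)=\tfrac12|s|^2-\tfrac12\,s\cdot Js-h\cdot s+\mathrm{const}.
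\]
The fields $h_i$ are bounded. The symmetric matrix $J$ is the sum of a matrix with boundedly many nonzero entries per row, all bounded, and a matrix of bounded rank with entries $O(1/N)$.
\end{definition}

The second part of $J$ is of the same kind as the global inhibition in \cite{BT,BCMT}. Boundedly many linear interneurons can carry it, so there are $O(N)$ synapses in all. The dynamics is the rate equation with a saturating threshold-linear response,
\begin{equation}\label{eq:dyn}
\dot s=-s+\big[Js+h+\xi(t)\big]_0^1=-s+\big[s-\nabla H(s)+\xi(t)\big]_0^1 .
\end{equation}
Here $[\cdot]_0^1$ clips each coordinate to $[0,1]$, and $\xi$ is an arbitrary measurable noise.

\begin{theorem}[Storage]\label{thm:storage}
For every atlas and every large $n$ there are a sparse pairwise network with $N\le Cn$ neurons, an integer $1\le T\le2^{Cn}$, and piecewise affine maps $\Phi_\nu:T\Omega_\nu\to[0,1]^N$, with images $\cM_\nu$, such that:
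\begin{enumerate}
\item[(i)] $H\ge0$ everywhere, and $H=0$ on every $\cM_\nu$.
\item[(ii)] $\dist(\cM_\nu,\cM_{\nu'})\ge c\sqrt N$ for $\nu\ne\nu'$, and for all $x,x'\in T\Omega_\nu$,
\[
c\min\{1,|x-x'|\}\le N^{-1/2}\,|\Phi_\nu(x)-\Phi_\nu(x')|\le C|x-x'| .
\]
\item[(iii)] $H(s)\ge c\,\dist(s,\cM_\nu)^2$ whenever $\dist(s,\cM_\nu)^2\le\delta N$.
\end{enumerate}
If every environment is the full cube $[0,2^n]^d$, one can take $T=1$.
\end{theorem}

By (ii), $\cM_\nu$ is homeomorphic to $\Omega_\nu$, and positions one unit apart have macroscopically different activities. By (iii), leaving the neighbourhood of $\cM_\nu$ costs energy of order $N$. The dilation $T$ means that walls and bends are drawn on a coarser scale than the unit bins that the network resolves.

\begin{remark}[Optimality]
Cut $[0,1]^N$ into $\lceil2/c\rceil^N$ boxes of diameter at most $c\sqrt N/2$. Under (ii), each box contains the image of at most one lattice point. So no network of $N$ neurons resolves more than $e^{CN}$ bins in this sense, whatever its interactions. For the full cube, Theorem~\ref{thm:storage} gives $e^{cN}$ environments with $e^{cN}$ bins each.
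\end{remark}

\begin{theorem}[Recognition]\label{thm:rec}
For the network of Theorem~\ref{thm:storage} there is a constant $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $|s(0)-\Phi_\nu(x)|_1\le\varepsilon N$.
\begin{enumerate}
\item[(i)] If $\xi=0$, there is $x'\in T\Omega_\nu$ with $|x'-x|\le C\sqrt\varepsilon$ and $|s(t)-\Phi_\nu(x')|^2\le C\varepsilon Ne^{-ct}$ for all $t\ge0$.
\item[(ii)] If $|\xi(t)|^2\le\varepsilon N$ for all $t$, then $\dist(s(t),\cM_\nu)^2\le C\varepsilon N$ for all $t\ge0$.
\end{enumerate}
Moreover, for $\xi=0$, every fixed point with $\dist(s,\cM_\nu)^2\le\delta N$ lies on $\cM_\nu$.
\end{theorem}

The cue may thus be wrong on any $\varepsilon N$ neurons. Since the local fields are bounded, the noise in (ii) may override the inputs of any $c\varepsilon N$ neurons, and this set may change in time.

\subsection{Spatial navigation with a single grid module}
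We use the Kuhn triangulation of $\R^d$. Its edges join $u\in\Z^d$ to $u\pm\sigma$, for $\sigma\in\{0,1\}^d\setminus\{0\}$, and its simplices are the sets of pairwise adjacent vertices. Let $\mu_u(x)$ be the barycentric coordinate of $x$ at the vertex $u$. For $r\in\Z_3^d$ put
\[
\phi_r(x)=\sum_{u\equiv r\ (\mathrm{mod}\ 3)}\mu_u(x).
\]
These $3^d$ periodic functions are the tuning curves of one grid module. They are the same in all environments and give the position only modulo $3$. As in \cite{BCMT}, we pass from recognition to navigation by adding a term to the Hamiltonian:
\begin{equation}\label{eq:nav}
H_x(s)=H(s)+\Lambda N\sum_{r\in\Z_3^d}\big(m_r(s)-\phi_r(x)\big)^2 .
\end{equation}
The constant $\Lambda$ and the linear population averages $m_r(s)$ are defined in Appendix Two. The couplings in \eqref{eq:nav} do not depend on $x$, which enters only through an external field.

\begin{theorem}[Navigation]\label{thm:nav}
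Let $\varepsilon\le\varepsilon_0$, and let $x(t)$ be a Lipschitz path in $T\Omega_\nu$ with $|\dot x|^2\le\varepsilon$. Let $s(t)$ solve \eqref{eq:dyn} with $H_{x(t)}$ in place of $H$. If $|s(0)-\Phi_\nu(x(0))|_1\le\varepsilon N$ and $|\xi(t)|^2\le\varepsilon N$ for all $t$, then
\[
|s(t)-\Phi_\nu(x(t))|^2\le C\varepsilon N\qquad\text{for all }t\ge0 .
\]
\end{theorem}

So the state determines the environment, and the absolute position to within $C\sqrt\varepsilon$, at all times. Integrating the velocity modulo $3$ is left to the grid module, for which standard models exist \cite{BF}. The network adds no drift of its own.

\section{Conclusions}
The number of positions in a robust continuous attractor of $N$ neurons can be as large as $e^{\Theta(N)}$, and no larger. Neither the dimension nor the topology of the environment requires interactions beyond pairs. A description of the environment that can be evaluated in linear space is enough.

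This is an existence theorem, and it has limits. The constants are very large, and the couplings are designed and not learned. A typical active neuron has many firing fields, which is unavoidable when bins greatly outnumber neurons. The Hamiltonian may have other minima outside the neighbourhoods of the stored maps. For general environments our dilation $T$ is exponential in $n$, and it would be interesting to reduce it when the faces can be recognized quickly. It would also be interesting to know how much of this capacity a local learning rule can reach.

\section*{Appendix Zero: A good code that is a copy of a group algebra}
Let $G$ be the kernel of $SL_3(\Z/3^{k+1})\to SL_3(\Z/3)$. It has order $3^{8k}$. Take the least $k$ with $|G|\ge n+2$, so that $|G|\asymp n$, and put $R=\F_3[G]$. The group $G$ is a quotient of the level-$3$ congruence subgroup of $SL_3(\Z)$. Fix a finite symmetric generating set $\mathcal S$ of that subgroup, containing $1$ and $1+3E_{12}$. We write $\Gamma(Z)$ for the set of neighbours of a set $Z$ of vertices, and we use two standard facts.

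\begin{itemize}
\item[(F1)] By property (T), the random walk on $G$ with steps uniform in $\mathcal S$ has norm at most $1-c$ on functions of mean zero, uniformly in $k$. In particular, every element of $G$ is a word of length $O(k)$ in $\mathcal S$ \cite{Lub}.
\item[(F2)] There are $\Delta_0$ and $\gamma_0>0$ such that, for every large $D$, some bipartite graph with $D$ left vertices of degree $\Delta_0$ and $\lfloor D/24\rfloor$ right vertices satisfies $|\Gamma(Z)|\ge\frac{11}{12}\Delta_0|Z|$ for all left sets with $|Z|\le\gamma_0D$ \cite[Proposition 12]{Gol}.
\end{itemize}

\begin{proposition}\label{prop:code}
There is a code $\cC\subset\F_3^I$, where $I$ is a union of boundedly many copies of $G$, with the following properties for some constants $\Delta$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] It is defined by parity checks of bounded size with coefficients $\pm1$. Every coordinate lies in $\Delta$ checks, and
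\begin{equation}\label{eq:exp}
|\Gamma(Z)|\ge\tfrac34\Delta|Z|\qquad\text{for }Z\subset I,\ |Z|\le\gamma|I| .
\end{equation}
\item[(b)] Every nonzero codeword has at least $\gamma|I|$ nonzero coordinates.
\item[(c)] It is invariant under left multiplication by $G$, and there is $g\in\cC$ such that $X\mapsto Xg$ is a bijection from $R$ to $\cC$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{The graph.} We follow \cite{Gol,CRT}. Let $\mathcal W$ be the list of all words in $\mathcal S$ of a fixed large length, and let $Wf(x)$ be the average of $f(xh)$ over $h\in\mathcal W$. By (F1), the norm $\theta$ of $W$ on functions of mean zero is as small as we wish. Put $D=|\mathcal W|^{12}$. The coordinates are the pairs $(x,\mathbf h)\in G\times\mathcal W^{12}$. Such a pair belongs to the twelve \emph{cells} $(j,xh_j)$, $1\le j\le12$. Each cell contains exactly one coordinate for each $\mathbf h$. Attach to every cell its own copy of one fixed graph from (F2), whose right vertices are checks. Thus $\Delta=12\Delta_0$.

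Given $Z$, call a cell heavy if it contains more than $\gamma_0D$ elements of $Z$. The heavy cells of index $j$ form a set $Y_j\subset G$ with $|Y_j|\le|Z|/(\gamma_0D)$. For $j\ne j'$, the number of coordinates lying in heavy cells of both indices is
\[
D\,\langle W1_{Y_j},W1_{Y_{j'}}\rangle\le|Z|\Big(\frac{|Z|}{\gamma_0^2D|G|}+\frac{\theta^2}{\gamma_0}\Big).
\]
If $\theta$ and $\gamma$ are small and $|Z|\le\gamma D|G|$, at most $|Z|/12$ elements of $Z$ therefore lie in two heavy cells. Every other element lies in at least eleven cells that are not heavy. Applying (F2) in those cells gives $|\Gamma(Z)|\ge(11/12)^3\Delta|Z|\ge\frac34\Delta|Z|$.

\emph{The signs.} The group $G$ acts freely on this graph from the left. The quotient is a simple bipartite graph with $D$ left vertices and at most $D/2$ right vertices. In the quotient, choose a minimal left set $U$ with $|\Gamma(U)|<|U|$. Keep only the coordinates above $U$ and the checks above $\Gamma(U)$. This defines $I$, and \eqref{eq:exp} still holds.

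Fix $u_0\in U$. By minimality and Hall's theorem, $U\setminus\{u_0\}$ has a perfect matching with $\Gamma(U)$. Put an indeterminate on each edge of the quotient. The determinant of the square matrix indexed by $(U\setminus\{u_0\})\times\Gamma(U)$ is then a nonzero multilinear polynomial over $\F_3$. It is therefore nonzero at some choice of values $\pm1$. Use these values as the coefficients of the checks.

A word is now a row vector $w\in R^U$, and the checks read $wA=0$ for a matrix $A$ with entries in $\{0\}\cup\pm G$. The square submatrix obtained by deleting row $u_0$ is invertible modulo the augmentation ideal of $R$. That ideal is nilpotent, because $G$ is a $3$-group, so the submatrix is invertible over $R$. Hence each value of $w_{u_0}\in R$ extends to exactly one codeword. The codeword $g$ with $g_{u_0}=1$ gives (c).

Finally, by \eqref{eq:exp}, a nonempty set of at most $\gamma|I|$ coordinates meets some check exactly once. This gives (b).
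\end{proof}

\section*{Appendix One: Moving through an environment without leaving the code}
\begin{definition}[Machines and short programs]
A machine has finitely many control states and acts on data in a finite set. Each control state carries one instruction of one of three kinds: apply an invertible operation and pass to a prescribed state; make a test and pass to one of two prescribed states; or halt. A configuration consists of a control state and data.

A \emph{register machine} has several registers, each holding an element of $R$. Its operations are $X\gets hX$ for $h\in\mathcal S$, $X\gets X\pm1$, and $X\gets X\pm Y$ for another register $Y$. A \emph{counter machine modulo $L$} has several counters in $\Z_L$, and its operations add $\pm1$ to one of them. In both cases a test asks whether a register or counter is zero.

A \emph{short program} is a program without loops that uses these operations and tests and may read and rewrite the control state. The numbers of control states, registers and counters, and the lengths of short programs, are always bounded.
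\end{definition}

We store a register $X$ as the codeword $Xg$. Each register operation then permutes the coordinates of a codeword, adds $\pm g$, or adds or subtracts another codeword coordinate by coordinate. We also use a classical simulation \cite{FMR}.

\begin{itemize}
\item[(F3)] A Turing machine that uses $O(b)$ cells can be simulated by a counter machine whose counters stay in $[0,2^b)$, when $b$ and the inputs are supplied in counters. (One cuts the tape into boundedly many blocks and holds each block as two stacks written as integers.)
\end{itemize}

Join each non-halting configuration of a machine to its successor by an edge. A \emph{dart} is an edge together with one of its two ends. The next lemma is the construction of \cite{LMT}.

\begin{lemma}\label{lem:euler}
A dart can be represented by the configuration at its end and a bounded label, which we include in the control state. There is a permutation $\vartheta$ of the darts such that $\vartheta$ and $\vartheta^{-1}$ are computed by short programs. There is also a set of marked darts, recognized by a short program. In every nontrivial component that contains a halting configuration, the darts form one cycle of $\vartheta$. This cycle has exactly one marked dart, which sits at the halting configuration.
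\end{lemma}

\begin{proof}
Since the operations are invertible, a configuration has at most one predecessor with any given control state. A short program decides whether this predecessor exists and moves to it. Label the darts at a configuration by ``forward'' or by the control state of the predecessor, and fix an order of the labels. Let $\vartheta$ pass to the other end of the edge and then to the cyclically next dart at that configuration. Both steps are permutations which, like their inverses, are computed by short programs. A component with a halting configuration is a finite tree rooted at that configuration, and $\vartheta$ is the walk around the tree. Mark the first dart at each halting configuration.
\end{proof}

\begin{proposition}[A counter of exponential period]\label{prop:counter}
There are an integer $L$ with $3^{|G|}\le L\le2^{Cn}$ and distinct register configurations $\omega_j$, $j\in\Z_L$, such that the maps $\omega_j\mapsto\omega_{j\pm1}$ and the test $j=0$ are computed by short programs.
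\end{proposition}

\begin{proof}
It suffices to find a register machine with $3^{|G|}$ initial configurations that all lead to the same halting configuration. The darts of that tree, numbered from the marked one, are then the $\omega_j$. The upper bound on $L$ follows by counting all configurations. Our machine erases an unknown register $X\in R$ without keeping any record of it.

\emph{A triangular basis.} For $1\le l\le k$, the elements of $G$ congruent to $1$ modulo $3^l$, taken modulo $3^{l+1}$, form a central subgroup isomorphic to the additive group of traceless matrices over $\F_3$. Fix a basis of these matrices. For each $l$ and each basis element $E$, take the first word in $\mathcal S$, ordered by length and then alphabetically, that is congruent to $1+3^lE$ modulo $3^{l+1}$. List the resulting elements by increasing $l$ as $h_1,\dots,h_t$, where $t=8k$. The subgroups $G_i=\langle h_{i+1},\dots,h_t\rangle$ are normal, and $h_i$ is central of order $3$ in $G/G_i$.

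For $j=\sum_{i=1}^tj_i3^{i-1}$ with $j_i\in\{0,1,2\}$, put
\[
B_j=(h_1-1)^{j_1}\cdots(h_t-1)^{j_t},\qquad B_j^*=(h_1-1)^{2-j_1}\cdots(h_t-1)^{2-j_t}.
\]
We claim that
\begin{equation}\label{eq:tri}
B_j^*B_j=\sum_{x\in G}x\ne0,\qquad B_j^*B_{j'}=0\quad\text{for }j'>j .
\end{equation}
Let $j'\ge j$, so that $j_t'\ge j_t$. Since $h_t$ is central, its factors combine into $(h_t-1)^{2-j_t+j_t'}$. If $j_t'>j_t$ this vanishes, because $(h_t-1)^3=0$. If $j_t'=j_t$ it equals $1+h_t+h_t^2$. The product then depends only on the image of the other factors in $\F_3[G/\langle h_t\rangle]$, and \eqref{eq:tri} follows by induction on $t$. By \eqref{eq:tri}, the $B_j$ are linearly independent, so they form a basis of $R$.

\emph{The algorithm.} For $j=0,1,\dots,|G|-1$ in turn, subtract $B_j$ from $X$ as long as $B_j^*X\ne0$. At the start of round $j$, the register $X$ lies in the span of the $B_{j'}$ with $j'\ge j$. By \eqref{eq:tri}, the round removes the coefficient of $B_j$ in at most two subtractions. So the algorithm ends with $X=0$.

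\emph{The implementation.} To perform $Y\gets Y\pm B_j^*X$, expand $B_j^*$ by the binomial formula into multiples of group elements $h_1^{l_1}\cdots h_t^{l_t}$. For each term, multiply $X$ by the group element one generator at a time, add the required multiple of $X$ to $Y$, and undo the multiplication. Starting from $Y=0$, we can thus compute $B_j^*X$, test it, and restore $Y=0$. In the same way, a register holding $1$ lets us subtract $B_j$ from $X$.

A Turing machine with $O(k)$ cells can issue these instructions. It stores $j$, the exponents $l_i$, and boundedly many words of length $O(k)$ and matrices modulo $3^{k+1}$. By (F1), it can find the word for $h_i$ by exhaustive search whenever it is needed. By (F3), boundedly many counters modulo $3^k$ can replace its tape. Registers provide such counters: the element $h=1+3E_{12}$ has order $3^k$, so we store $a\in\Z_{3^k}$ as $h^a-1$. One counter is initialized to $k$, and all counters are cleared at the end. The halting configuration is then independent of $X$.
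\end{proof}

From now on, counters are modulo this $L$. By Proposition~\ref{prop:counter}, every short counter program is a short register program. A bounded number $a$ of counters, with carries, form a counter modulo $L^a$. A short program can compare any of its base-$L$ digits with a fixed integer.

\begin{proposition}[Local description of an atlas]\label{prop:atlas}
There are $T\le2^{Cn}$ and an injective assignment of register configurations to the pairs $(\nu,u)$, $u\in T\Omega_\nu\cap\Z^d$, with the following properties. The control state determines $u$ modulo $3$. For each $\sigma\in\pm\{0,1\}^d\setminus\{0\}$, a short program decides whether the segment $[u,u+\sigma]$ lies in $T\Omega_\nu$, and if so it produces the configuration of $(\nu,u+\sigma)$. For the full cube, one can take $T=1$.
\end{proposition}

\begin{proof}
For the full cube, keep $\nu$, $u_i$ and $2^n-u_i$ in counters, and $u$ modulo $3$ in the control state. We turn to the general case.

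By (F3), there is a counter machine which, started with $n$, $\nu$ and $y\in\{0,\dots,2^n\}^d$ in its input counters, halts in a control state that lists the faces $y+\prod_i[0,\sigma_i]$ contained in $\Omega_\nu$. Its behaviour on other inputs does not matter. Apply Lemma~\ref{lem:euler} to it, and choose a bounded $a$ such that $M=L^a$ exceeds the number of darts.

\emph{A reader with a fixed running time.} Add a counter $z\in\Z_M$. Let $\Theta$ be the following composition of two permutations: increase $z$ by one if the dart is marked; then apply $\vartheta$ if $z=0$. Both $\Theta$ and its inverse are short programs. For $j\in\Z$, let $\alpha_j$ consist of $z=0$ and the forward dart at the initial configuration whose input $y$ is the list of base-$L$ digits of $j$ modulo $L^d$. If this input lies in $\{0,\dots,2^n\}^d$, the orbit of $\alpha_j$ reaches the marked dart in fewer than $M$ steps and stays there for $M-1$ further steps. So $\Theta^{M-1}\alpha_j$ displays the answer.

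For $t\in\Z$, write $t+M=2Mj+b$ with $0\le b<2M$. The \emph{reader at time $t$} consists of $b$ and $\Theta^{\min(b,\,2M-1-b)}\alpha_j$. A short program changes $t$ by $\pm1$. It updates $b$ and either applies $\Theta^{\pm1}$, does nothing more, or changes $\alpha_j$ into $\alpha_{j\pm1}$. With $T_i=2ML^{i-1}$, the reader at time $\sum_iT_iy_i$ displays the faces at $y$.

\emph{Several readers working in turn.} Put $T=ML^d$, so that $T>2T_i$ for every $i$. Write $u_i=Ty_i+\tau_i$ with $0\le\tau_i<T$. For $\pi\in\{0,1\}^d$ define
\[
t_\pi(u)=\sum_{i=1}^dt_{i,\pi_i}(u_i),\qquad
t_{i,\pi_i}(u_i)=\begin{cases}T_iy_i,&y_i\equiv\pi_i\pmod 2,\\ T_i(y_i-1)+\min(\tau_i,2T_i),&\text{otherwise.}\end{cases}
\]
When $u_i$ increases by one, $t_\pi$ increases by one if $y_i\not\equiv\pi_i$ and $\tau_i<2T_i=4L^{a+i-1}$. Otherwise $t_\pi$ is unchanged. A short program can check this condition on the digits of $\tau_i$.

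For any $u\in\Z^d$, let the configuration of $(\nu,u)$ consist of $\nu$, all $\tau_i$, all $y_i$ modulo $L$ and modulo $2$, $u$ modulo $3$, and $2^d$ readers at the times $t_\pi(u)$. This is injective for $u\in[0,2^nT]^d$, and short programs change any $u_i$ by $\pm1$. For $u$ in this cube, the reader with $\pi\equiv y$ displays the faces at $y$.

For $\sigma\ge0$, the segment $[u,u+\sigma]$ lies in $T\Omega_\nu$ exactly when $\Omega_\nu$ contains the face $y+\prod_i[0,\max(\sigma_i,1_{\tau_i\ne0})]$, which can be read off. For $\sigma\le0$, answer no if some $u_i=0$ has $\sigma_i=-1$. Otherwise move to $u+\sigma$ and ask the question there for $-\sigma$.
\end{proof}

\section*{Appendix Two: The Hamiltonian and its landscape}
A \emph{vertex} is a pair $v=(\nu,u)$ as in Proposition~\ref{prop:atlas}. Two vertices are \emph{neighbours} if they have the same $\nu$ and are joined by a Kuhn edge contained in $T\Omega_\nu$. A set of pairwise neighbouring vertices spans a simplex contained in $T\Omega_\nu$. Indeed, the simplex lies in the unit face that has its longest edge as a diagonal, and $T\Omega_\nu$ is a union of faces.

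The registers of a vertex form a \emph{word} $w\in\cC^\kappa\subset\F_3^{\mathsf I}$, where $\kappa$ is bounded and $\mathsf I$ consists of $\kappa$ copies of $I$. The programs of Proposition~\ref{prop:atlas} only ask whether $f(w)=0$, for $f$ in a bounded list of affine maps $\cC^\kappa\to\cC$, which we call \emph{tests}. The list of answers is the \emph{signature} of $w$. The \emph{colour} of a vertex is its control state together with its signature, so there are boundedly many colours. A vertex and all its neighbours have distinct residues modulo $3$, hence distinct colours.

Write $q\sim q'$ if two neighbouring vertices have colours $q$ and $q'$. The residues then determine the direction $\sigma$, and $q$ determines which branch of the program for $\sigma$ is followed. This branch applies an affine map $F_{qq'}:\cC^\kappa\to\cC^\kappa$. Hence:

\begin{itemize}
\item[(K)] A vertex is determined by its colour and word. The neighbours of the vertex $(q,w)$ are exactly the pairs $(q',F_{qq'}w)$ such that $q\sim q'$ and $F_{qq'}w$ has the signature prescribed by $q'$.
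\end{itemize}

Set $F_{qq}=\mathrm{id}$. If $F$ is a test or one of the $F_{qq'}$, its $i$-th coordinate $F_i$ depends only on a bounded nonempty set $p(F,i)\subset\mathsf I$. These sets can be chosen so that each input coordinate belongs to boundedly many of them. We take $p(\mathrm{id},i)=\{i\}$.

\begin{definition}[The network]
The patches are the singletons of $\mathsf I$, the supports of the parity checks, and the sets $p(F,i)$. For each colour $q$ there is a population of neurons. It has a neuron $(q,p,\alpha)$ for every patch $p$ and every restriction $\alpha$ to $p$ of an element of $\cC^\kappa$. We write $(q,i,b)$ when $p=\{i\}$ and $\alpha=b$. It also has slack neurons $(q,f,i)$, $i\in I$, for every test $f$ that $q$ declares nonzero. Thus $N\asymp n$. Define
\[
\lambda_q=\frac1{|\mathsf I|}\sum_{i,b}s(q,i,b),\qquad
W_{q,f}=\frac1{|I|}\sum_{i\in I}\ \sum_{\alpha:\,f_i(\alpha)\ne0}s(q,p(f,i),\alpha),\qquad
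m_r=\sum_{q\text{ of residue }r}\lambda_q .
\]
The vector of residuals $\rho(s)$ has the entries
\begin{align}
&\textstyle\sum_{\alpha:\,\alpha_i=b}s(q,p,\alpha)-s(q,i,b)&&\text{for }i\in p,\label{r1}\\
&\textstyle\sum_bs(q,i,b)-\lambda_q&&\text{for }i\in\mathsf I,\label{r2}\\
&\sqrt N\,W_{q,f}&&\text{if $q$ declares $f$ zero},\label{r3}\\
&W_{q,f}-\gamma\lambda_q-s(q,f,i)&&\text{for $i\in I$, if $q$ declares $f$ nonzero},\label{r4}\\
&\textstyle\sqrt N\,\big(\sum_q\lambda_q-1\big).&&\label{r5}
\end{align}
The following ordered pairs of neurons are in conflict:
\begin{itemize}
\item $(q,p(F_{qq'},i),\alpha)$ and $(q',i,b)$, if $q=q'$ or $q\sim q'$, and $b\ne(F_{qq'})_i(\alpha)$;
\item $(q,i,b)$ and $(q',i,b')$, for all $b,b'$, if $q\ne q'$ and $q\not\sim q'$.
\end{itemize}
Let $\cI(s,s')$ be the sum of $s_js'_{j'}$ over the pairs $(j,j')$ in conflict. For a constant $\Lambda$ chosen below,
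\[
H(s)=\cI(s,s)+\Lambda|\rho(s)|^2 .
\]
\end{definition}

Each neuron occurs in boundedly many conflicts. Apart from the boundedly many averages $\lambda_q$ and $W_{q,f}$, it also occurs in boundedly many residuals. So this is a sparse pairwise network, and $\cI$ and the linear part of $\rho$ have bounded operator norms.

Let $\wt$ denote the fraction of nonzero coordinates of a codeword. For a vertex $v=(q,w)$, define $\Phi(v)$ as follows. The neurons $(q,p,w|_p)$ have rate $1$. The slack neurons $(q,f,i)$ have rate $\wt(f(w))-\gamma\in[0,1]$. All other neurons are silent. Then put
\[
\Phi_\nu(x)=\sum_u\mu_u(x)\,\Phi(\nu,u).
\]
We have $\rho(\Phi(v))=0$, so $\rho$ vanishes on all convex combinations of the $\Phi(v)$. Moreover,
\begin{equation}\label{eq:conf}
\begin{aligned}
\cI(\Phi(v),\Phi(v'))&=0&&\text{if $v,v'$ are equal or neighbours},\\
cN\le\cI(\Phi(v),\Phi(v'))&\le CN&&\text{if they have distinct colours and are not neighbours}.
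\end{aligned}
\end{equation}
The lower bound is clear if $q\not\sim q'$. If $q\sim q'$, then $w'\ne F_{qq'}w$ by (K), and these two words differ in at least $\gamma|I|$ places.

\begin{proof}[Proof of Theorem~\ref{thm:storage}(i) and (ii)]
Part (i) follows from \eqref{eq:conf}. For (ii), compare the two states one population at a time. Each state uses at most one vertex of a given colour, with weight $\mu$ or $\mu'$ respectively. If it is the same vertex, the population contributes a quantity of order $N(\mu-\mu')^2$ to the squared distance. Otherwise it contributes a quantity of order $N(\mu^2+\mu'^2)$, by Proposition~\ref{prop:code}(b). Hence the squared distance is of order $N$ for different labels. For equal labels it is of order $N\sum_u(\mu_u(x)-\mu_u(x'))^2\asymp N\min\{1,|x-x'|^2\}$.
\end{proof}

Inhibition charges a wrong neuron linearly in its rate, whereas the nonconvexity of $H$ is quadratic. The next lemma shows that the linear charge dominates, because the parity checks force any error to spread thinly. Its proof is a version of the arguments in \cite{Fel,Ber}.

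\begin{lemma}\label{lem:spread}
For every $\eta>0$ there are $\delta_\eta,C_\eta>0$ with the following property. Let $s\in[0,1]^N$, let $q$ be a colour and $w\in\cC^\kappa$, and put $e_i=\sum_{b\ne w_i}s(q,i,b)$. If $|e|^2\le\delta_\eta N$, then
\[
|e|^2\le\eta|e|_1+C_\eta|\rho(s)|^2 .
\]
\end{lemma}

\begin{proof}
An assignment that satisfies a check $a$ and differs from $w$ at one coordinate of $a$ also differs at another. So \eqref{r1} gives
\[
e_i\le\sum_{j\in a\setminus\{i\}}e_j+r_a\qquad(i\in a),
\]
where $r_a\ge0$ and $\sum_ar_a^2\le C|\rho|^2$. Let $t_a$ be the sum of the $e_j$, $j\in a$, with one largest term omitted. Then $\sum_{j\in a}e_j\le2t_a+r_a$.

Write $e(Z)=\sum_{i\in Z}e_i$, and let $Z^+$ be the set of coordinates that share a check with $Z$. Thus $|Z^+|\le C|Z|$. Suppose that $|Z^+|\le\gamma|I|$, and put $U_y=\{i\in Z^+:e_i>y\}$. By \eqref{eq:exp},
\[
\sum_{a\in\Gamma(Z)}t_a\le\int_0^\infty\big(\Delta|U_y|-|\Gamma(U_y)|\big)\,dy\le\frac\Delta4\,e(Z^+).
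\]
Since $\Delta\,e(Z)\le\sum_{a\in\Gamma(Z)}(2t_a+r_a)$, we obtain
\[
e(Z)\le\tfrac12e(Z^+)+C\sqrt{|Z|}\,|\rho| .
\]
Take $Z=\{i:e_i>\eta/4\}$, so that $|Z|\le16|e|^2/\eta^2$. Choose $j$ with $2^{1-j}\le\eta/4$. If $\delta_\eta$ is small, we may iterate the last inequality $j$ times. This gives $e(Z)\le2^{-j}|e|_1+C_\eta|e||\rho|$. As $e_i\le2$,
\[
|e|^2\le\tfrac\eta4|e|_1+2e(Z)\le\tfrac\eta2|e|_1+\tfrac12|e|^2+C_\eta|\rho|^2 .\qedhere
\]
\end{proof}

Given $x\in T\Omega_\nu$, choose a vertex $v_0$ whose barycentric weight at $x$ is at least $1/(d+1)$. Let $\Sigma$ be the convex hull of the $\Phi(v)$, where $v$ runs over $v_0$ and its neighbours. It contains $\Phi_\nu(x)$.

\begin{lemma}\label{lem:local}
For every $\eta>0$ there are $\delta_\eta,C_\eta>0$ such that, if $|s-\Phi_\nu(x)|^2\le\delta_\eta N$, then
\[
\dist(s,\Sigma)^2\le\eta\,\cI(s,s)+C_\eta|\rho(s)|^2 .
\]
\end{lemma}

\begin{proof}
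Let $v_0=(q_0,w^0)$. Call a colour $q$ \emph{predicted} if $q=q_0$ or $q\sim q_0$. In that case put $w^q=F_{q_0q}w^0$ and $e^q_i=\sum_{b\ne w^q_i}s(q,i,b)$. For the other colours put $e_i^q=\sum_bs(q,i,b)$. Let $e=(e^q)_q$ and $E^2=|e|^2+|\rho|^2$. Both $e$ and $\rho$ vanish at $\Phi_\nu(x)$, so $E^2\le C\delta_\eta N$. For small $\delta_\eta$ we also have $\lambda_{q_0}\ge1/(2d+2)$. In this proof, $c$ and $C$ do not depend on $\eta$.

\emph{Step 1: $\dist(s,\Sigma)\le CE$.} Let $q$ be predicted. By \eqref{r1}, a neuron $(q,p,\alpha)$ with $\alpha\ne w^q|_p$ has rate at most $\sum_{i\in p}e_i^q$ plus residuals of that patch. By \eqref{r1} and \eqref{r2}, the rate of $(q,p,w^q|_p)$ differs from $\lambda_q$ by boundedly many terms of the same kinds. So the patch neurons of population $q$ are within Euclidean distance $CE$ of $\lambda_q$ times the indicator of $\{(q,p,w^q|_p)\}_p$. In particular,
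\[
|W_{q,f}-\lambda_q\wt(f(w^q))|\le CE/\sqrt N .
\]
Suppose that $w^q$ does not have the signature of $q$. Then either some test declared zero has weight at least $\gamma$, or some test declared nonzero has weight $0$. In the first case \eqref{r3} gives $\lambda_q\le CE/\sqrt N$. In the second case \eqref{r4} gives the same bound, because slack rates are nonnegative. For a colour that is not predicted, this bound follows from the definition of $e^q$.

In all these cases, \eqref{r1}, \eqref{r2} and \eqref{r4} show that the whole population has norm at most $CE$. By (K), the remaining colours are those of $v_0$ and its neighbours. For such a vertex $v$, of colour $q$, the population is within $CE$ of $\lambda_q\Phi(v)$, the slack neurons being controlled by \eqref{r4}. By \eqref{r5}, changing the weight of $v_0$ by at most $CE/\sqrt N$ makes these weights sum to one.

\emph{Step 2: the bound on $E$.} Every neuron counted in $e_i^q$ is in conflict with $(q_0,p,w^0|_p)$, where $p=p(F_{q_0q},i)$ if $q$ is predicted and $p=\{i\}$ otherwise. By Step 1, the vector of rates of the latter neurons is within $CE$ of the constant $\lambda_{q_0}$. Hence
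\[
\cI(s,s)\ge\lambda_{q_0}|e|_1-CE|e|\ge c|e|_1-CE^2 .
\]
Let $\eta'>0$. If $\delta_\eta$ is small, then $|e^q|^2\le\eta'|e^q|_1+C_{\eta'}|\rho|^2$ for every $q$. For predicted colours this is Lemma~\ref{lem:spread}. For the others, \eqref{r2} gives $|e^q|^2\le\lambda_q|e^q|_1+|\rho|^2$, and $\lambda_q\le C\sqrt{\delta_\eta}$. Therefore
\[
E^2\le C\eta'\big(\cI(s,s)+E^2\big)+C_{\eta'}|\rho|^2 .
\]
Choosing $\eta'$ small in terms of $\eta$ and using Step 1 completes the proof.
\end{proof}

The terms of $H$ and $H_x$ that contain $\Lambda$ are convex. So there is a constant $K_0$, \emph{independent of $\Lambda$}, such that for $V=H$ or $V=H_x$,
\begin{equation}\label{eq:semi}
\langle\nabla V(s),s'-s\rangle\le V(s')-V(s)+K_0|s'-s|^2 .
\end{equation}
Put $K=K_0+1$.

\begin{proposition}[Landscape]\label{prop:land}
The constants $\Lambda$ and $\delta$ can be chosen so that, whenever $|s-\Phi_\nu(x)|^2\le\delta N$:
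\begin{enumerate}
\item[(a)] $H(s)\ge c\,\dist(s,\cM_\nu)^2$;
\item[(b)] some $s'\in[0,1]^N$ satisfies $H(s')+K|s'-s|^2\le(1-c)H(s)$;
\item[(c)] $K|s-\Phi_\nu(x)|^2\le\frac12H_x(s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\eta$ be a small constant, to be fixed below. The constants $c,C$ in this proof do not depend on it. Take $\delta=\delta_\eta$ and $\Lambda=(C_\eta+1)/\eta$, with $\delta_\eta,C_\eta$ from Lemma~\ref{lem:local}. There is then $\bar s=\sum_v\mu_v\Phi(v)\in\Sigma$ such that $D=|s-\bar s|$ satisfies $D^2\le\eta H(s)$.

Transfer to $v_0$ every other weight $\mu_v\le\eta^{-1/4}D/\sqrt N$, and call the result $s^1$. Then
\begin{equation}\label{eq:round}
|s-s^1|^2\le C\sqrt\eta\,H(s).
\end{equation}
Call a pair of distinct remaining vertices \emph{bad} if they are not neighbours. No bad pair contains $v_0$. Since $\rho(s^1)=0$, the energy $H(s^1)$ is the sum of $\mu_v\mu_{v'}\cI(\Phi(v),\Phi(v'))$ over the ordered bad pairs. Let $s^q$ denote the part of $s$ in population $q$. For a bad pair with colours $q,q'$,
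\begin{align*}
\cI(s^q,s^{q'})&\ge\mu_v\mu_{v'}\cI(\Phi(v),\Phi(v'))-C\sqrt N(\mu_v+\mu_{v'})D-CD^2\\
&\ge(1-C\eta^{1/4})\,\mu_v\mu_{v'}\cI(\Phi(v),\Phi(v')),
\end{align*}
by \eqref{eq:conf} and the lower bound on the remaining weights. All terms of $H(s)$ are nonnegative, so
\begin{equation}\label{eq:comp}
H(s^1)\le(1+C\eta^{1/4})H(s).
\end{equation}

(a) By \eqref{eq:conf}, the smaller weight in a bad pair has square at most $CH(s^1)/N$. Transfer all these smaller weights to $v_0$. The vertices left are pairwise neighbours, so we reach a point of $\cM_\nu$ at squared distance at most $CH(s^1)$ from $s^1$. Now use \eqref{eq:round} and \eqref{eq:comp}.

(b) If there is no bad pair, take $s'=s^1$. Otherwise take the bad pair with the largest product of weights, with $\mu_v\le\mu_{v'}$. Then $N\mu_v^2\le N\mu_v\mu_{v'}\asymp H(s^1)$. Obtain $s'$ by transferring a fraction $\theta$ of $\mu_v$ to $v_0$. No term of the energy increases, and
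\[
H(s')+2K|s'-s^1|^2\le(1-c\theta+C\theta^2)H(s^1)\le(1-c_1)H(s^1)
\]
for suitable constants $\theta,c_1>0$ that do not depend on $\eta$. In both cases, \eqref{eq:round} and \eqref{eq:comp} give
\[
H(s')+K|s'-s|^2\le\big[(1-c_1)(1+C\eta^{1/4})+C\sqrt\eta\,\big]H(s).
\]
The bracket is at most $1-c_1/2$ when $\eta$ is small.

(c) The vertex $v_0$ and its neighbours have distinct residues. So on $\Sigma$, the averages $m_r$ are exactly the weights of these vertices, and $m_r(\Phi_\nu(x))=\phi_r(x)$. Therefore
\[
|\bar s-\Phi_\nu(x)|^2\le CN\sum_r(m_r(\bar s)-\phi_r(x))^2\le CN\sum_r(m_r(s)-\phi_r(x))^2+CD^2 .
\]
It follows that $|s-\Phi_\nu(x)|^2\le C(\Lambda^{-1}+\eta)H_x(s)\le2C\eta H_x(s)$, which proves (c) for small $\eta$.
\end{proof}

Part (a) is Theorem~\ref{thm:storage}(iii), so that theorem is proved. From now on $\Lambda$ is fixed, and constants may depend on it.

\section*{Appendix Three: Convergence of the rate dynamics}
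The right side of \eqref{eq:dyn} is Lipschitz in $s$, and the flow preserves $[0,1]^N$.

\begin{lemma}\label{lem:dyn}
Let $|s-\Phi_\nu(x)|^2\le\delta N$, and let $V=H$ or $V=H_x$. Put $\dot s=-s+[s-\nabla V(s)+\xi]_0^1$. Then
\begin{equation}\label{eq:diss}
\langle\nabla V(s),\dot s\rangle\le-cV(s)-\tfrac14|\dot s|^2+\tfrac32|\xi|^2 .
\end{equation}
Moreover, $V(s)\le C|s-\Phi_\nu(x)|_1$.
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:land}, some $s'$ in the cube satisfies $V(s')+K|s'-s|^2\le(1-c)V(s)$. For $V=H_x$ this is the point $s'=\Phi_\nu(x)$, where $H_x$ vanishes. Clipping is the Euclidean projection onto the cube, so $s+\dot s$ minimizes $\langle\nabla V-\xi,y-s\rangle+\frac12|y-s|^2$ over $y\in[0,1]^N$. Comparing with $y=s'$ and using \eqref{eq:semi},
\[
\langle\nabla V-\xi,\dot s\rangle+\tfrac12|\dot s|^2\le V(s')-V(s)+K|s'-s|^2+\tfrac12|\xi|^2\le-cV(s)+\tfrac12|\xi|^2 .
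\]
The inequality $\langle\xi,\dot s\rangle\le\frac14|\dot s|^2+|\xi|^2$ now gives \eqref{eq:diss}.

At $\Phi_\nu(x)$, the function $V$ vanishes and only $\cI$ contributes to its gradient, which therefore has bounded entries. The Hessian has bounded norm, and $|s-\Phi_\nu(x)|^2\le|s-\Phi_\nu(x)|_1$. This gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
Initially $H\le C\varepsilon N$. As long as $\dist(s,\cM_\nu)^2\le\delta N$, Lemma~\ref{lem:dyn} gives $\dot H\le-cH+\frac32\varepsilon N$. Hence $H\le C\varepsilon N$, and so $\dist(s,\cM_\nu)^2\le C\varepsilon N$ by Proposition~\ref{prop:land}(a). If $\varepsilon_0$ is small, the squared distance can therefore never reach $\delta N$. This proves (ii).

If $\xi=0$, then \eqref{eq:diss} gives $H(s(t))\le C\varepsilon Ne^{-ct}$ and $\int_t^{t+1}|\dot s|\le2\sqrt{H(s(t))}$. So the length of the trajectory after time $t$ is at most $C\sqrt{\varepsilon N}e^{-ct/2}$. The trajectory converges, and by Proposition~\ref{prop:land}(a) its limit is some $\Phi_\nu(x')$. Since $|\Phi_\nu(x')-\Phi_\nu(x)|\le C\sqrt{\varepsilon N}$, Theorem~\ref{thm:storage}(ii) gives $|x'-x|\le C\sqrt\varepsilon$. This proves (i).

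At a fixed point with $\dist(s,\cM_\nu)^2\le\delta N$, inequality \eqref{eq:diss} forces $H=0$. Hence $s\in\cM_\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nav}]
Put $V(t)=H_{x(t)}(s(t))$, so that $V(0)\le C\varepsilon N$. The functions $\phi_r$ are Lipschitz. So the motion of $x$ contributes at most $C\sqrt{NV}\,|\dot x|$ to $\dot V$. As long as $|s(t)-\Phi_\nu(x(t))|^2\le\delta N$, Lemma~\ref{lem:dyn} gives, for almost every $t$,
\[
\dot V\le-cV+\tfrac32\varepsilon N+C\sqrt{\varepsilon NV}\le-\tfrac c2V+C\varepsilon N .
\]
Hence $V\le C\varepsilon N$, and Proposition~\ref{prop:land}(c) yields $|s(t)-\Phi_\nu(x(t))|^2\le C\varepsilon N$. If $\varepsilon_0$ is small, this is less than $\delta N$. By continuity, the bound holds for all time.
\end{proof}

\end{document}
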